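# A Short Proof of the Information Laundering Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information laundering protects a deployed model by passing its queries and responses through two random kernels. The main theorem of Wang, Xiang, Gao, and Ding states that optimal kernels satisfy a pair of exponential equations. In this work, we prove both equations by one short argument: a kernel that violates its equation can be improved by mixing in a little of the right-hand side. The proof uses no Lagrange multipliers and no derivatives of marginal distributions or mutual information, and it applies to kernels with zero entries. With an added truncation, it extends to continuous alphabets.

## I. Introduction

Suppose that Alice owns a trained model and lets Bob query it. To make the model harder to copy, she randomizes each query before the model sees it, and each response before Bob sees it. Wang, Xiang, Gao, and Ding [1] call this information laundering. They choose the two randomizations by balancing the distortion of the model against the information passing through each interface. Their main result [1, Theorem 1] says that each optimal kernel is an exponential reweighting of its own output distribution.

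Changing the input kernel changes every distribution downstream. The proof in [1] tracks each of these changes by differentiation, which suggests the following question.

*(Q1) Can the equations be obtained without tracking how the distributions change?* We show that they can. We hold the marginal distributions fixed and replace the distortion by its tangent. As a function of either kernel, what remains is a positive multiple of one Kullback–Leibler (KL) divergence, plus a constant. It is the divergence from that kernel to the right-hand side of its equation.

Setting derivatives to zero also presumes that the optimum is an interior point. This leads to a second question.

*(Q2) Do the equations need positivity or regularity assumptions?* We show that a finite value of the objective is enough. Our only perturbation is a mixture of two kernels, which is always feasible.

### A. Related Work

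We mention the closest literature here and discuss the origins of the technique in Section III-C.

Information laundering was proposed as a defense against model extraction [2]. A later statistical framework for model privacy appears in [3]. The only earlier proof of the laundering equations that we know is the one in [1]. It resembles the Lagrangian derivation of the information bottleneck equations [4].

Another related subject is rate-distortion theory, where optimal kernels are also exponential reweightings of their output distributions [5], [6]. The classical distortion is linear in the kernel. Nonlinear divergence penalties are studied in rate-distortion-perception theory [7].

### B. Contributions and Outline

This work makes two contributions. First, we give a self-contained proof of [1, Theorem 1] in three short steps. Each equation needs only local optimality in its own kernel, so the input-only and output-only problems are included. Second, we extend the equations to standard Borel alphabets. For these equations, this answers the question about continuous alphabets raised in [1, Section V].

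Section II fixes the setting. Section III states the results and explains the argument. Section IV treats laundering of the output alone, and Section V concludes. The proofs are in the Appendix.

## II. Formulation

### A. Background

A kernel assigns to each input a probability distribution of outputs, called a row. The query distribution $p_X$ and Alice's model, a kernel $K_*$, are given.

**Definition 1 (Laundered model [1]).** An input kernel $K_1$ and an output kernel $K_2$ determine the Markov chain
$$X\xrightarrow{\;K_1\;}\tilde X\xrightarrow{\;K_*\;}\tilde Y\xrightarrow{\;K_2\;}Y .$$
The laundered model is the kernel $K=K_1\circ K_*\circ K_2$ from $X$ to $Y$, with cascades read from left to right.

### B. Notation

We write $K_1(\tilde x\mid x)$ for the quantity $p_{K_1}(\tilde x\mid x)$ of [1], and similarly for the other kernels. The marginals of the chain are $p_X,p_{\tilde X},p_{\tilde Y},p_Y$, and $\mathbb E$ is expectation under the chain. Logarithms are natural. Alphabets are finite, except in Theorem 2 and its proof.

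We denote the KL divergence by $D(p\,\|\,q)$. It is convex in $p$, nonnegative, and zero exactly when $p=q$.

## III. Information Laundering

### A. The Information Laundering Principle

For weights $\beta_1,\beta_2\ge0$, Alice minimizes
$$L(K_1,K_2)=\mathbb E\,D\big(K_*(\cdot\mid X)\,\|\,K(\cdot\mid X)\big)+\beta_1I(X;\tilde X)+\beta_2I(\tilde Y;Y).\tag{1}$$
Here and below, a term with weight zero is omitted. The model $K_*$ appears both as the target in the first term and as the middle link of the chain. We use no relation between these two roles, so the four alphabets may differ.

**Definition 2 (Local optimality).** The kernel $K_i$ is locally optimal if, for each kernel $Q$ on the same alphabets and all sufficiently small $t>0$, replacing $K_i$ by $(1-t)K_i+tQ$ does not decrease $L$. The other kernel is held fixed.

At a minimizer of (1), both kernels are locally optimal. The minimum is finite, since kernels with uniform rows give a finite value.

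### B. The optimal solution

**Theorem 1 (cf. [1, Theorem 1]).** *Suppose that $L(K_1,K_2)<\infty$. If $\beta_1>0$ and $K_1$ is locally optimal, then for every $x$ with $p_X(x)>0$,*
$$K_1(\tilde x\mid x)=\kappa_x\,p_{\tilde X}(\tilde x)\exp\bigg\{\frac1{\beta_1}\mathbb E_{Y\sim K_*(\cdot\mid x)}\frac{(K_*\circ K_2)(Y\mid\tilde x)}{K(Y\mid x)}-\frac{\beta_2}{\beta_1}\mathbb E_{\tilde Y,Y\mid\tilde X=\tilde x}\log\frac{K_2(Y\mid\tilde Y)}{p_Y(Y)}\bigg\}.\tag{2}$$
*If $\beta_2>0$ and $K_2$ is locally optimal, then for every $\tilde y$ with $p_{\tilde Y}(\tilde y)>0$,*
$$K_2(y\mid\tilde y)=\tau_{\tilde y}\,p_Y(y)\exp\bigg\{\frac1{\beta_2\,p_{\tilde Y}(\tilde y)}\mathbb E_{X\sim p_X}\frac{K_*(y\mid X)\,(K_1\circ K_*)(\tilde y\mid X)}{K(y\mid X)}\bigg\}.\tag{3}$$
*The constants $\kappa_x$ and $\tau_{\tilde y}$ normalize the rows. In particular, when $\beta_1,\beta_2>0$, every minimizer of (1) satisfies both equations.*

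We read $0/0$ as $0$, and the right-hand side of (2) as $0$ when $p_{\tilde X}(\tilde x)=0$. Rows of probability zero do not affect $L$, so optimality cannot constrain them.

Both exponents involve averages of the same likelihood ratio,
$$\rho(x,y)=\frac{K_*(y\mid x)}{K(y\mid x)}.$$
To see this, put
$$\begin{aligned}
a(x,\tilde x)&=\sum_y(K_*\circ K_2)(y\mid\tilde x)\,\rho(x,y),\\
b(\tilde y,y)&=\sum_x p_{X\mid\tilde Y}(x\mid\tilde y)\,\rho(x,y),\\
c(\tilde x)&=\sum_{\tilde y}K_*(\tilde y\mid\tilde x)\,D\big(K_2(\cdot\mid\tilde y)\,\|\,p_Y\big).
\end{aligned}\tag{4}$$
Using Bayes' rule in $b$, the right-hand sides of (2) and (3) are
$$G_1(\tilde x\mid x)=\kappa_x\,p_{\tilde X}(\tilde x)\,e^{\{a(x,\tilde x)-\beta_2c(\tilde x)\}/\beta_1},\qquad G_2(y\mid\tilde y)=\tau_{\tilde y}\,p_Y(y)\,e^{b(\tilde y,y)/\beta_2}.\tag{5}$$

The proof, given in Appendix A, shows that replacing $K_i$ by $(1-t)K_i+tG_i$ changes the objective by at most
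$$-t\beta_i\Delta_i+O(t^2),$$
where $\Delta_i$ is the average KL divergence from the rows of $K_i$ to those of $G_i$. Optimality therefore forces $K_i=G_i$.

The next theorem removes the restriction to finite alphabets. In it, $\rho(x,\cdot)$ is the ratio of the densities of $K_*(\cdot\mid x)$ and $K(\cdot\mid x)$ with respect to $p_Y$, and the sums in (4) are integrals.

**Theorem 2.** *Suppose that the alphabets are standard Borel spaces and that $L(K_1,K_2)<\infty$. If $\beta_i>0$ and $K_i$ is locally optimal, then these densities exist. Moreover, for almost every row, the normalizing integral of $G_i$ in (5) is finite and positive, and $K_i=G_i$.*

### C. Further Discussions on Related Work

**The Lagrangian proof: differentiating instead of comparing.** The proof in [1] introduces two families of multipliers. It differentiates the cascade and three marginals with respect to the entries of $K_1$, assembles the derivatives of five terms, and then makes a second calculation for $K_2$. We replace these calculations by one inequality, shared by both kernels, and one conditional expectation for each. The only function we expand is the scalar logarithm at $1$. The Lagrangian in [1] also omits the nonnegativity constraints, so it needs a further argument when an entry is zero. The comparison with $G_i$ needs none.

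**Blahut–Arimoto: fixing the marginals.** Bounding mutual information by a divergence to a fixed output distribution is a classical device from the Blahut–Arimoto method [5], [8]. It appears in [1] in the analysis of an algorithm, after the equations have been derived. We use it to derive them.

**Conditional gradients: moving toward a Gibbs distribution.** Linearizing one part of an objective and stepping toward the minimizer of the result is the generalized conditional gradient method [9], [10]. With an entropy penalty, that minimizer is the proximal Gibbs distribution of [11], also used in [12], and moving toward it is entropic fictitious play [13]. These works are the closest to ours in method, and the idea of the step is theirs. Our observation is that, once the marginals are fixed, this step yields both laundering equations directly.

## IV. Special Case: Laundering the Output Only

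Let $K_1$ be the identity and let $\beta_1=0$. Equation (3) does not require $K_1$ to be optimal, so we recover [1, Corollary 1].

**Corollary 1.** *If $\beta_2>0$, every optimal output kernel satisfies (3) with $K_1\circ K_*=K_*$. If $K_*$ is a deterministic map $f$, then whenever $p_{\tilde Y}(\tilde y)>0$,*
$$K_2(y\mid\tilde y)=\tau_{\tilde y}\,p_Y(y)\exp\bigg\{\frac{\mathbf 1_{y=\tilde y}}{\beta_2K_2(\tilde y\mid\tilde y)}\bigg\}.\tag{6}$$

Indeed, $\rho(x,y)=\mathbf 1_{y=\tilde y}/K_2(\tilde y\mid\tilde y)$ whenever $f(x)=\tilde y$, so its average $b(\tilde y,y)$ has the same value.

This case also shows that the small step in our proof behaves differently from a full step to $G_2$. Take 100 equally likely labels and $\beta_2=1$, and iterate (6) from the uniform kernel. By symmetry, $p_Y$ stays uniform and the common diagonal entry obeys
$$d_0=0.01,\qquad d_{n+1}=\big(1+99e^{-1/d_n}\big)^{-1}.$$
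Since $99e^{-10}<0.01$ and $99e^{-2}>13$, this map sends $(0,0.1]$ into $[0.9,1]$ and sends $[0.9,1]$ into $(0,0.1]$. The iterates oscillate forever. Thus the separate convergence claim for this iteration, Theorem 3 in the September 2020 version of [1], needs an additional hypothesis. Theorem 1 is unaffected.

## V. Conclusion and Further Remarks

Both laundering equations follow from one comparison: a small step toward the right-hand side lowers the objective unless the equation already holds. The equations are necessary conditions, and we do not claim that they are sufficient. Two questions are left for future work. First, when does a minimizer exist on continuous alphabets? Second, which step sizes turn the comparison into an algorithm with a guaranteed rate of convergence?

**Appendix.** Appendix A contains the complete proof of Theorem 1. Appendix B proves Theorem 2 and is not needed for Theorem 1.

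## Appendix

### A. Proof of Theorem 1

Compute $\rho$, the marginals, and $G_i$ from the given pair $(K_1,K_2)$, and keep them fixed. Only rows of positive probability matter. Since $L<\infty$, the ratio $\rho$ is finite on these rows. Since $\mathbb E\,c(\tilde X)=I(\tilde Y;Y)$, the function $c\ge0$ is finite on the support of $p_{\tilde X}$. Hence the rows of $G_1$ and $G_2$ have the same supports as $p_{\tilde X}$ and $p_Y$, respectively, and every expectation below is finite.

Replace the locally optimal kernel $K_i$ by
$$K_i'=(1-t)K_i+tG_i,\qquad 0<t<1,$$
and leave the other kernel unchanged. Primes refer to the resulting chain. Define
$$\Phi'=\mathbb E'\bigg[\beta_1\log\frac{K_1'(\tilde X\mid X)}{p_{\tilde X}(\tilde X)}+\beta_2\log\frac{K_2'(Y\mid\tilde Y)}{p_Y(Y)}-\rho(X,Y)\bigg],\tag{7}$$
and let $\Phi$ be its value at $t=0$.

*Step 1: The change in $\Phi$ bounds the change in $L$.* The two logarithms in (7) have expectations
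$$I'(X;\tilde X)+D(p'_{\tilde X}\,\|\,p_{\tilde X})\qquad\text{and}\qquad I'(\tilde Y;Y)+D(p'_Y\,\|\,p_Y).$$
They therefore bound the two mutual informations from above, with equality at $t=0$. Next, $K'=K+O(t)$ and $-\log w=1-w+O((w-1)^2)$ near $w=1$. So the first term of $L$ changes by
$$-\sum_{x,y}p_X(x)K_*(y\mid x)\log\frac{K'(y\mid x)}{K(y\mid x)}=\mathbb E\,\rho(X,Y)-\mathbb E'\rho(X,Y)+O(t^2).$$
Adding the three terms gives
$$L'-L\le\Phi'-\Phi+O(t^2).\tag{8}$$

*Step 2: $\Phi'$ is a weighted divergence to $G_i$, plus a constant.* If $i=1$, condition on $(X,\tilde X)$ in (7). The kernels after $\tilde X$ are unchanged, so (4) and (5) give
$$\begin{aligned}
\Phi'&=\mathbb E'\bigg[\beta_1\log\frac{K_1'(\tilde X\mid X)}{p_{\tilde X}(\tilde X)}+\beta_2c(\tilde X)-a(X,\tilde X)\bigg]\\
&=\beta_1\,\mathbb E\,D\big(K_1'(\cdot\mid X)\,\|\,G_1(\cdot\mid X)\big)+\beta_1\mathbb E\log\kappa_X .
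\end{aligned}$$
If $i=2$, condition on $(\tilde Y,Y)$. The law of $(X,\tilde X,\tilde Y)$ is unchanged, and $X$ is independent of $Y$ given $\tilde Y$, so
$$\begin{aligned}
\Phi'&=\mathbb E'\bigg[\beta_2\log\frac{K_2'(Y\mid\tilde Y)}{p_Y(Y)}-b(\tilde Y,Y)\bigg]+\beta_1I(X;\tilde X)\\
&=\beta_2\,\mathbb E\,D\big(K_2'(\cdot\mid\tilde Y)\,\|\,G_2(\cdot\mid\tilde Y)\big)+\beta_2\mathbb E\log\tau_{\tilde Y}+\beta_1I(X;\tilde X).
\end{aligned}$$
In both cases only the average divergence depends on $t$. Call it $\Delta_i'$, and call its value at $t=0$ simply $\Delta_i$. Then $\Phi'-\Phi=\beta_i(\Delta_i'-\Delta_i)$.

*Step 3: The divergence vanishes.* Convexity gives $\Delta_i'\le(1-t)\Delta_i$. By local optimality and (8), for all small $t>0$,
$$0\le L'-L\le-t\beta_i\Delta_i+O(t^2).$$
Hence $\Delta_i=0$, so $K_i=G_i$ on every row of positive probability. This is (2) for $i=1$ and (3) for $i=2$. ∎

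### B. Proof of Theorem 2

We replace the expansion of the logarithm by monotone convergence. We also truncate the exponent, as in the usual proof of the Donsker–Varadhan formula, because $G_i$ is not yet known to be normalizable.

Since $\beta_i>0$ and $L<\infty$, data processing gives $I(X;Y)<\infty$. Thus the law of $(X,Y)$ has a density $k$ with respect to $p_X\otimes p_Y$. Since the first term of $L$ is finite, the law $\mu(dx,dy)=p_X(dx)K_*(dy\mid x)$ has a density $k_*$ that vanishes where $k$ does. Set $\rho=k_*/k$, so that $\mathbb E\,\rho(X,Y)=1$.

To treat both kernels together, put
$$(U,V,s,\gamma)=\begin{cases}\big(X,\ \tilde X,\ (a-\beta_2c)/\beta_1,\ \beta_2c/\beta_1\big),&i=1,\\ \big(\tilde Y,\ Y,\ b/\beta_2,\ 0\big),&i=2.\end{cases}$$
Then $s(u,v)\ge-\gamma(v)$, where $\gamma\ge0$ and $\mathbb E\,\gamma(V)<\infty$. Also $s(U,V)$ is integrable, because $\mathbb E\,a(X,\tilde X)=\mathbb E\,b(\tilde Y,Y)=1$.

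*Comparison.* Let $Q$ be a kernel from $U$ to $V$ with a bounded density with respect to $p_V$. Let $\mathbb E_Q$ refer to the chain with $Q$ in place of $K_i$. In that chain, the law of $(X,Y)$ is the image of the law of $(U,V)$ under a fixed kernel, which sends $p_U\otimes p_V$ to $p_X\otimes p_Y$. It therefore has a density $k_Q$ with respect to $p_X\otimes p_Y$.

Replace $K_i$ by $(1-t)K_i+tQ$. By the bound on mutual information in Step 1 and convexity of $D$, the two information terms of $L$ together increase by at most
$$t\beta_i\Big\{\mathbb E\,D\big(Q(\cdot\mid U)\,\|\,p_V\big)+\mathbb E_Q\gamma(V)-I(U;V)-\mathbb E\,\gamma(V)\Big\},$$
where every term is finite. With $w=k_Q/k$, the first term of $L$ changes by $-\int\log(1-t+tw)\,d\mu$.

The quotient $-t^{-1}\log(1-t+tw)$ is at most $2\log2$ for $t\le1/2$, and it decreases to $1-w$ as $t\downarrow0$. By monotone convergence, its integral tends to $\mathbb E\rho-\mathbb E_Q\rho\in[-\infty,1]$. The conditioning in Step 2 gives $\mathbb E_Q\rho=\beta_i\mathbb E_Q[s+\gamma]$, and likewise for $\mathbb E$. Local optimality therefore yields
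$$I(U;V)-\mathbb E\,s(U,V)\le\mathbb E\,D\big(Q(\cdot\mid U)\,\|\,p_V\big)-\mathbb E_Q\,s(U,V).\tag{9}$$

*Truncation.* For $n\ge1$, let $s_n=\min(s,n)$ and choose
$$Q(dv\mid u)=\frac{e^{s_n(u,v)}}{Z_n(u)}\,p_V(dv),\qquad Z_n(u)=\int e^{s_n(u,v)}\,p_V(dv).$$
This density is bounded, because $0<\mathbb E\,e^{-\gamma(V)}\le Z_n(u)\le e^n$. Since $s_n\le s$, the right-hand side of (9) is at most $-\mathbb E\log Z_n(U)$. As $n\to\infty$, $Z_n(u)$ increases to $Z(u)=\int e^{s(u,v)}p_V(dv)$, and monotone convergence gives
$$I(U;V)-\mathbb E\,s(U,V)+\mathbb E\log Z(U)\le0.\tag{10}$$
In particular $0<Z(U)<\infty$ almost surely, so $G_i(dv\mid u)=e^{s(u,v)}p_V(dv)/Z(u)$ is well defined. The left-hand side of (10) equals $\mathbb E\,D\big(K_i(\cdot\mid U)\,\|\,G_i(\cdot\mid U)\big)$. It must therefore be zero, and $K_i=G_i$ for almost every row. ∎
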